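# Robustifying Online Graph Exploration One Step at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher in an unknown graph may be guided by a heuristic or a learned predictor that comes with no guarantee. The robustification scheme of Eberle, Lindermayr, Megow, Nölke and Schlöter protects her by adding a detour to each suggested step. Every step becomes at most $3+4\lambda$ times as expensive, and the whole tour is within $O(\log n)$ of optimal. Constant-competitive exploration has since been shown to be possible. We ask whether the logarithm can also be removed from robustification, when no single step may be stretched by more than a factor $\sigma$. The answer has a sharp threshold at $\sigma=3$. For $1<\sigma<3$ the best robustness is $\Theta(\log n)$, and for $\sigma=3$ it is still unbounded, even for randomized schemes that know the graph. For every $\sigma>3$ we give a deterministic scheme with constant robustness on arbitrary unknown graphs.

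## 1 Introduction

A robot that maps an unknown site often takes its targets from a planner or a human operator. Whoever issues a target expects it to be reached without much delay. Whoever pays for the mission wants a short tour, even if the targets are badly chosen. We study when both demands can be met.

The setting is online graph exploration [9]. A searcher starts at a vertex $s$ of a connected undirected graph $G=(V,E)$ with $n$ labeled vertices and edge costs $c(e)\ge 0$. On first visiting, or *exploring*, a vertex, she learns its incident edges with their costs and end points. She must explore all vertices and return to $s$. Her cost is compared with the cost $\mathrm{OPT}$ of a shortest tour.

For decades the best competitive ratio was the $O(\log n)$ of Nearest Neighbor (NN) [13]. In 2026, Baligács [2] and Klimm [10] obtained $O(\log n/\log\log n)$, and Baligács, Coester and Zbysiński [4] then gave a constant-competitive algorithm. Baligács [1] proved a lower bound of $4$ for deterministic algorithms.

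Eberle et al. [6] showed how to *robustify* a blackbox algorithm $\mathcal A$, such as the algorithm FP that follows a predicted tour or tree. Before each step of $\mathcal A$, their scheme runs NN with a budget proportional to that step. The total cost is at most $3+4\lambda$ times that of $\mathcal A$, and it is $O((1+1/\lambda)\log n)\cdot\mathrm{OPT}$. Their proof gives more than their theorem states, since the factor $3+4\lambda$ holds for every single step. We take this property as a definition.

A *scheme* works in rounds. At the start of a round, the searcher stands on the previous target $v$, initially $s$. The new target $u$ is the first vertex in the exploration order of $\mathcal A$ that she has not yet explored. Let $D$ be the cost of a cheapest $v$–$u$ path of known edges. The scheme has **stretch** $\sigma$ if it always answers with a walk from $v$ to $u$ of cost at most $\sigma D$. This walk may pass through $u$ before it ends there. Once the last vertex is explored, the rest of the current walk is dropped and the searcher returns to $s$ on a shortest path.

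Each $D$ is at most the cost of the corresponding part of the tour of $\mathcal A$. A scheme of stretch $\sigma$ therefore costs at most $\sigma$ times as much as $\mathcal A$. It is **$\beta$-robust** if it also costs at most $\beta\cdot\mathrm{OPT}$, for every blackbox and every graph with at most $n$ vertices.

If only the total cost matters, one can alternate between $\mathcal A$ and the algorithm of [4] with doubling budgets. This leaves some targets waiting arbitrarily long, relative to their distance. Nor can that algorithm simply replace NN in [6]. NN can be resumed wherever the searcher stands, while other algorithms must be restarted or resumed where they stopped. So we ask: *for which stretch is constant robustness possible?*

### 1.1 Our results

The factor $3$ in [6] arises as the overhead of switching between two algorithms. We show that it is also the exact threshold for constant robustness.

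**Theorem 1.** *For every $\varepsilon\in(0,1]$, there is a deterministic scheme with stretch $3+\varepsilon$ that is $O(\varepsilon^{-21})$-robust.*

The bound is independent of $n$, and we have not optimized the exponent. Applied to FP, the scheme costs at most $\min\{(3+\varepsilon)(\kappa\,\mathrm{OPT}+\eta),\,O(\varepsilon^{-21})\,\mathrm{OPT}\}$. Here $\eta$ is the prediction error of [6], and $\kappa$ is $1$ for tours and $2$ for trees.

Theorem 1 strengthens the existence theorem of [4]. The tour remains constant-competitive although an adversary chooses the targets and almost a third of the budget is needed just to reach them. Our proof does not use [4].

Smaller stretch is possible after a simple change to the scheme of [6].

**Theorem 2.** *For every $\lambda>0$, there is a deterministic scheme with stretch $1+2\lambda$ and robustness $\big(1+\frac1{2\lambda}\big)(\lceil\log_2 n\rceil+1)+\frac12$.*

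Our second main result shows that in this range no algorithm is asymptotically better than NN.

**Theorem 3.** *Every scheme of stretch $\sigma$ has robustness*

1. $\Omega\big(\log n\,/\log\frac{4}{3-\sigma}\big)$ *if $1\le\sigma<3$, and*
2. $\Omega\big(\min\{\frac1{\sigma-3},\frac{\log n}{\log\log n}\}\big)$ *if $\sigma\ge3$, where $1/0=\infty$.*

*This holds for the blackbox FP on complete metric graphs, even if the scheme is randomized and knows the graph and the whole predicted tour.*

For fixed $\sigma$, the optimal robustness is thus as follows.

| Stretch | Optimal robustness |
|---|---|
| $1<\sigma<3$ | $\Theta(\log n)$ |
| $\sigma=3$ | between $\Omega(\log n/\log\log n)$ and $O(\log n)$ |
| $3<\sigma\le 4$ | between $\Omega((\sigma-3)^{-1})$ and $O((\sigma-3)^{-21})$ |

The threshold can be seen on a line. With stretch $1+2\lambda$, a step of length $D$ allows the searcher to explore a distance $\lambda D$ beyond the target and come back. If $\lambda>1$, the steps must grow geometrically. If $\lambda<1$, the adversary can slow down and lead her past a vertex that she cannot afford to pick up. The main work is to show that, at an amortized cost of $O(\mathrm{OPT})$, every unknown graph can be treated as a line.

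### 1.2 Further related work

Algorithms with untrusted predictions were popularized by Lykouris and Vassilvitskii [11]. For unknown graphs, other models provide distance estimates to a hidden goal [3] or estimates of the edge costs [7]. We know of no earlier study of the trade-off between per-step stretch and robustness.

Several ideas in our proofs have precedents. Postponing an expensive edge until its surroundings are explored underlies the Blocking algorithm [9, 12] and its refinement in [4]. That a short connected set is nearly straight at most places and scales is the theme of Jones's traveling salesman theorem [8] and its extension by Schul [14]. We prove the version we need by merging parts of a spanning tree scale by scale, in the manner of light spanner analyses [5]. A different scale-by-scale argument on trees appears in [4]. Our lower bounds share their repeated passes over a line with the lower bound for NN [13].

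## 2 A robustification scheme with constant robustness

Let $d$ be the shortest-path metric of $G$, and let $B(p,r)$ be the closed ball of radius $r$ around $p$. We write $U$ for the current set of unexplored vertices. A ball is *cleared* if it is disjoint from $U$. On each first visit, the searcher can explore everything reachable along edges of cost zero and return for free. We therefore contract such edges and assume positive costs.

A path from an explored vertex $x$ meets $U$ before it uses an unknown edge. Hence the searcher can compute $d(x,U)$, a shortest path from $x$ to $U$, and all distances from $x$ that are smaller than $d(x,U)$. The same holds for the metric $d_H$ of any subgraph $H$ whose known edges she can recognize.

### 2.1 The robustification scheme

Let $K$ be a large integer and $\delta=K^{-3}$. The scheme uses a procedure that clears a ball (Algorithm 1). Intuitively, the procedure guesses that the ball looks like a line, and it *sweeps* the two halves in turn. For each sweep, it blocks the other half with a small wall and ignores edges long enough to jump over the wall. The sweep advances from its current vertex $x$ only if $x$ is *safe*, meaning
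$$(1-\delta)\,d_H(x,U)\le d_H(p,U)-d_H(p,x).$$
Otherwise, it clears growing balls around $x$.

```
Algorithm 1: Clear(p, r). The searcher stands on p, and ρ = r/K.
 1  if B(p, ρ) is not cleared then Clear(p, ρ)
 2  if B(p, r) is cleared then return
 3  w1, w2 ← two vertices of B(p, ρ/2) at maximum distance
 4  for w = w1, w2 do                                        // sweep
 5     H ← G without the edges of cost > ρ/8
            and without the vertices other than p in B(w, ρ/8)
 6     x ← p
 7     while d_H(p, U) ≤ r + ρ do
 8        if x is safe then move to an H-nearest vertex of U, call it x
 9        else if B(x, r/K²) is cleared then leave the while loop
10        else Clear(x, r') for the least r' in {r/K², r/K³, ...}
               such that B(x, r') is not cleared
11     retrace the moves of Line 8 back to p
12  while B(p, r) is not cleared do
13     move to a nearest vertex x of U, run Clear(x, ρ), retrace the move
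```

The paths that determine Lines 3 and 5 lie in the cleared ball $B(p,\rho)$, so the procedure can be executed online. It terminates at $p$ with $B(p,r)$ cleared. By Lines 1 and 2, the successive calls in Line 10 at one vertex $x$ make exactly the moves of a single call with the last of their radii. We regard them as that single call.

The *charge* of a call is twice the length of the moves in Lines 8 and 13, including those of recursive calls. It equals the cost of the call. A call may be *interrupted* just before such a move. The searcher then retraces all pending moves, and we include the refused move in the charge. Running a call with *budget* $b$ means interrupting it before the first move that would raise the charge above $b$. Its cost is then at most $b$.

The next lemma is proved in Section 3.

**Lemma 4.** *There are absolute constants $C\ge1$ and $K_0$ such that the following holds for $K\ge K_0$. Let $Q_1,Q_2,\dots$ be calls of Clear, each possibly interrupted, with arbitrary walks between them. Suppose that the center of each call is unexplored when the previous call ends. Then there are $\Gamma_i\ge0$ with $\sum_i\Gamma_i\le K^{19}\,\mathrm{OPT}$ such that each $Q_i$, with center $p$ and radius $r$, satisfies:*

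1. *Its charge is at most $5r+\Gamma_i$.*
2. *Suppose that $r=g+D/K$, and that some vertex $v$ has $g\le d(v,p)\le D$ and $d(v,U)\ge g$ when $Q_i$ starts. Then its charge is at most $(2+C/K)D+\Gamma_i$.*

Let $\mathcal C$ be the following algorithm, with $K=K_0$. While $U\neq\emptyset$, it calls $\mathrm{Clear}(s,r)$ for the least power $r$ of $K_0$ such that $B(s,r)$ is not cleared. These calls amount to one call of radius at most $K_0\,\mathrm{OPT}$. By Lemma 4(1), $\mathcal C$ is $C_0$-competitive for an absolute constant $C_0$, which recovers the theorem of [4]. The scheme uses $\mathcal C$ only to avoid a very expensive last step.

```
Algorithm 2: One round, from v to a target u at known distance D.
 1  g ← d(v, U)
 2  run a fresh copy of the algorithm 𝒞 from v, stopping before its cost
      exceeds D/K, and retrace its walk
 3  walk to u along the known path of cost D
 4  run Clear(u, g + D/K) with budget (2 + 2C/K)·D
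```

**Proof of Theorem 1.** Let $K=\max\{K_0,\lceil(2C+2)/\varepsilon\rceil\}$. A round ends at $u$ and costs at most $(2/K+1+2+2C/K)D\le(3+\varepsilon)D$. This proves the stretch.

For the robustness, number the rounds $1,\dots,m$, and let $D_i$ and $g_i$ be their values of $D$ and $g$. The target $u$ is unexplored when its round starts, so $g_i\le d(v,u)\le D_i$. Thus Lemma 4(2) applies to the calls in Line 4 of the rounds $i<m$. Let $I$ be the set of those rounds whose call is interrupted, and let $F$ be the set of the others.

For $i\in I$, the charge exceeds the budget, so $\Gamma_i\ge D_i/K$. Hence $\sum_I D_i\le K^{20}\,\mathrm{OPT}$.

For $i\in F$, we have $g_{i+1}-g_i\ge D_i/K$. For $i\in I$, we have $g_{i+1}-g_i\ge -D_i$. Summing these inequalities and using $g_m\le\mathrm{OPT}$ gives
$$\sum_F D_i\le K\Big(\mathrm{OPT}+\sum_I D_i\Big)=O(K^{21})\,\mathrm{OPT}.$$

In round $m$, Line 2 costs at most $2C_0\,\mathrm{OPT}$. If it does not complete the exploration, then $D_m<KC_0\,\mathrm{OPT}$. The return to $s$ costs at most $\mathrm{OPT}/2$. ∎

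### 2.2 Reducing the stretch

As in [6], the analysis of the NN detours rests on the following lemma.

**Lemma 5** (Lemma 1 in [13]). *Let $l\colon V\to\mathbb R_{\ge0}$ satisfy $l_x\le\mathrm{OPT}/2$ and $d(x,y)\ge\min\{l_x,l_y\}$ for all $x\ne y$. Then $\sum_x l_x\le\frac12(\lceil\log_2 n\rceil+1)\,\mathrm{OPT}$.*

**Proof of Theorem 2.** In each round, run NN from $v$, and end the round if it reaches $u$. Refuse the first NN step that would bring the cost of the round above $\lambda D$. In that case, retrace to $v$ and walk to $u$. The stretch is $1+2\lambda$.

Let $l_x$ be the length of the executed or refused NN step from $x$, and let $l_x=0$ if there is none. There is at most one such step, immediately after the first visit to $x$, so Lemma 5 applies. A round without a refusal costs the sum of its values $l_x$. In any other round this sum exceeds $\lambda D$, so the round costs at most $2+1/\lambda$ times the sum. Adding $\mathrm{OPT}/2$ for the return proves the bound. ∎

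## 3 Clearing balls at amortized cost

In this section, we prove Lemma 4. We fix the whole execution and consider all calls in the recursion trees of the *roots* $Q_1,Q_2,\dots$. A call is written $(p,r)$, and $\rho=r/K$. Its *own charge* is the part of its charge that does not come from its children.

We put $\gamma=K^{-6}$ and $L=K^2$. The notation $O(\cdot)$ hides only absolute constants, and $K$ is assumed large compared with them.

The plan is as follows. Calls whose surroundings do not resemble a line have total radius $K^{O(1)}\mathrm{OPT}$. Every other call is nearly optimal, and its children have small total radius, up to an error that also sums to $K^{O(1)}\mathrm{OPT}$.

### 3.1 Sweeps and proper calls

Consider a sweep of a call $(p,r)$, and let $\phi=d_H(p,\cdot)$. Let $x_0=p,x_1,\dots,x_m$ be its successive vertices, including the end point of a refused move. Put $\ell_i=d_H(x_i,x_{i+1})$. Let $t_i\le r+\rho$ be the value of $d_H(p,U)$ when the move from $x_i$ is chosen. Let $r_i\le r/K^2$ be the radius of the child at $x_i$, or $0$ if there is none. Since $p$ is always safe, $r_0=0$.

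For $i<m$, the vertex $x_i$ is safe when the move is chosen, and $x_{i+1}$ is unexplored. Therefore
$$(1-\delta)\ell_i\le t_i-\phi(x_i),\qquad t_i\le\phi(x_{i+1})\le t_i+\delta\ell_i,\qquad r_i<\ell_i. \tag{1}$$
It follows that
$$\sum_i\ell_i\le\frac{t_{m-1}}{1-\delta}\le1.1\,r. \tag{2}$$
By induction, every vertex visited during $(p,r)$ lies in $B(p,2r)$.

Moreover, (1) gives $r_i\le2(\phi(x_{i+1})-\phi(x_i))$ for $i<m$. Treating the last child separately, we obtain:

> **(P)** Children of one sweep that have radius at most $t$, and whose values $\phi(x_i)$ lie in an interval of length $\ell$, have total radius at most $2\ell+t$.

A call is *proper* if it completes Line 1 and $U\ne\emptyset$ at that moment. An improper call has no own charge and at most one child, of radius $\rho$.

**Lemma 6.** *If two proper calls have radii in $[R,2R)$, then their centers are more than $R/K$ apart.*

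*Proof.* Neither call descends from the other, so one ends before the other begins. The earlier one leaves a ball of radius $R/K$ around its center cleared. The later center is unexplored at that time. For a root, this is the hypothesis of Lemma 4. In Lines 10 and 13, the center has just been visited for the first time. A call in Line 1 begins together with its parent and has the same center. ∎

### 3.2 Paying for calls that are not flat

View the edges of $G$ as segments, and extend $d$ and $d_H$ to their points. Let $T$ be a minimum spanning tree, so $c(T)\le\mathrm{OPT}$. Cut its edges into *links* shorter than $\gamma/2$ times the smallest radius of any call. The end points of links are *nodes*. In particular, every vertex is a node.

A *piece* is a set of links. Its *extent* is the diameter of its set of nodes, and it *meets* a ball if one of its nodes lies in the ball. Its *terminals* are those of its nodes that also lie on a link outside the piece. Its *weight* is the diameter of its set of terminals, or $0$ if there are none.

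We work with partitions of the links into pieces. *Merging* a family of pieces replaces the family by its union and changes no other weight. The *gain* is the total weight of the family minus the weight of the union.

A *chain* is a sequence of distinct pieces in which consecutive pieces share a node. A shared node is a terminal of both pieces. Hence the weight of an inner piece is at least the distance between the nodes it shares with its two neighbors.

**Lemma 7.** *Let $y$ be a node, and suppose that some node lies outside $B(y,t)$. If all pieces meeting $B(y,t)$ have extent at most $\iota$, then some chain of such pieces starts with a piece containing $y$ and has total weight at least $t-2\iota$.*

*Proof.* As $T$ is connected, some chain leads from $y$ to a node outside the ball. In a shortest such chain, every piece meets the ball. The first and last pieces account for distance at most $2\iota$, and the inner weights account for the rest. ∎

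**The merging process.** A call has *scale* $R=2^j$ if its radius lies in $[R,2R)$. Divide the scales into classes according to $j$ modulo $\lceil12\log_2K\rceil$. For each class separately, start with the partition into single links and process the scales in increasing order.

The *partition of a call* is the one present just before its scale is processed. A proper call $(p,r)$ is **rich** if, in its partition, some family of pieces that all meet $B(p,Lr)$ has gain at least $\gamma r$.

To process scale $R$, choose a maximal set of rich calls of this scale whose centers are pairwise more than $6LR$ apart. Call them *active*. Assign every rich call of this scale to an active call with nearest center. For an active call with $N$ assigned calls, do the following.

- If $N<140KL$, merge a family witnessing that the active call is rich.
- Otherwise, merge all pieces that meet a ball $B(p',R/4K)$, where $p'$ is the center of an assigned call.

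A piece created by an active call $(p,r)$ lies in $B(p,7Lr)$. Radii at a later scale of the same class are at least $K^{11}r$. Thus all pieces have extent at most $\gamma R$ when scale $R$ is processed.

The families merged at one scale are disjoint. Indeed, the small balls are well separated by Lemma 6, and a center assigned to one active call is more than $3LR$ from the center of any other active call.

**Lemma 8.** *The rich calls have total radius $O(K^9\log K)\,\mathrm{OPT}$.*

*Proof.* A merge of the first kind gains at least $\gamma R\ge\gamma NR/(140KL)$. In a merge of the second kind, the assigned calls are proper, so Lemma 7 applies to each small ball and yields weight at least $R/5K$. The union has weight at most $14LR$, so the gain is at least $NR/10K$. In both cases, the assigned radii sum to $O(K^9)$ times the gain. Within one class, the gains sum to at most $c(T)$. There are $O(\log K)$ classes. ∎

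All other proper calls are flat, in the following sense.

**Lemma 9.** *Let $(p,r)$ be proper and not rich. There are nodes $y_0,\dots,y_k$ and a real function $\psi$, defined on these nodes and on all nodes of $B(p,Lr/2)$, with the following properties.*

- *(a) $\psi(p)=0$, $\psi(y_0)<-4r$, $\psi(y_k)>4r$, and $\psi(y_j)-\psi(y_{j-1})=d(y_{j-1},y_j)\le\gamma r$ for all $j$.*
- *(b) Every node $y$ of the ball is within $3\gamma r$ of some $y_j$ with $\psi(y_j)=\psi(y)$. Any two nodes $y,y'$ of the ball satisfy $\big|d(y,y')-|\psi(y)-\psi(y')|\big|\le7\gamma r$.*
- *(c) In the partition of the call, the pieces that meet the ball and contain no $y_j$ have total weight less than $\gamma r$.*

*Proof.* Let $\mathcal F$ consist of the pieces reachable from $p$ by chains of pieces meeting $B(p,Lr)$. All terminals of the union of $\mathcal F$ lie outside $B(p,Lr)$. There is at least one terminal. Otherwise the union has weight $0$, and Lemma 7 for $B(p,\rho)$ shows that merging $\mathcal F$ gains more than $\gamma r$.

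Choose terminals $y_0,y_k$ of the union at maximum distance. Join them by a shortest chain $S_1,\dots,S_k$ in $\mathcal F$, with shared nodes $y_1,\dots,y_{k-1}$. The polygon $y_0,\dots,y_k$ is no longer than the weight of this chain. Since the call is not rich, $\mathcal F$ has total weight less than $d(y_0,y_k)+\gamma r$. This has two consequences:

- The polygon has length less than $d(y_0,y_k)+\gamma r$. Hence each of its subpolygons exceeds the distance between its ends by less than $\gamma r$.
- The pieces of $\mathcal F$ outside the chain have total weight less than $\gamma r$.

From any node of $\mathcal F$, take a shortest chain in $\mathcal F$ to a piece containing some $y_j$. Its inner pieces are not among $S_1,\dots,S_k$, so the node is within $3\gamma r$ of $y_j$. Applying this to $p$ shows that the polygon extends at least $Lr-3\gamma r$ on both sides of its point nearest to $p$. In particular, $\mathcal F$ has total weight at least $2Lr-6\gamma r$.

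Suppose that a piece outside $\mathcal F$ has a node $y$ in $B(p,Lr/2)$. Lemma 7 for $B(y,Lr/4)$ gives pieces outside $\mathcal F$ that meet $B(p,Lr)$ and have total weight at least $Lr/4-2\gamma r$. Their union with $\mathcal F$ has weight at most $2Lr+2\gamma r$, so the call would be rich. Thus $\mathcal F$ contains every piece that meets $B(p,Lr/2)$, which proves (c).

Let $\psi(y_j)$ be the signed length along the polygon from its point nearest to $p$. Give every other node the value of a nearest $y_j$. Then (a) and (b) follow. ∎

A proper call $(p,r)$ that is not rich is *steep* if some edge of $T$ of cost more than $\gamma r$ has an end point in $B(p,4r)$. Rich and steep calls are **paid**. The remaining proper calls are **ordinary**.

**Lemma 10.** *The paid calls have total radius $O(K^9\log K)\,\mathrm{OPT}$. If $(p,r)$ is paid and its rich children have total radius $r^*$, then all its children have total radius at most $O(r)+r^*$, and its own charge is $O(K)(r+r^*)$.*

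*Proof.* Fix an end point of an edge $e$ of $T$, and a scale $R$. The steep calls of scale $R$ that are caused by this end point have centers within $16R$ of each other. Lemma 6, together with Lemma 9(b) for one of these calls, bounds their number by $O(K)$. Only scales $R\le c(e)/\gamma$ occur. Summing over scales and edges gives total radius $O(K^7)c(T)$. With Lemma 8, this proves the first claim.

By (1) and (2), Lines 1–11 contribute $O(r)$ to the own charge and to the radii of the children. The children from Line 13 have radius $\rho$. Their centers lie in $B(p,r)$ and are pairwise more than $\rho$ apart, and all but the last of them are proper. If one of them is proper and not rich, then Lemma 9(b) for that child bounds their number by $O(K)$. Otherwise all but the last are rich. Each move in Line 13 has length at most $r=K\rho$, and the claims follow. ∎

### 3.3 Sweeping along a line

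Fix an ordinary call $(p,r)$, with $\psi$ and $y_0,\dots,y_k$ as in Lemma 9. Its *span* is the length of the smallest interval containing $0$ and $\psi(z)$ for all vertices $z\in B(p,r+\rho)$ that are unexplored when the call starts. The span is at most $2r+O(r/K)$.

Since the call is not steep, every node of $B(p,4r)$ lies on an edge of $T$ of cost at most $\gamma r$. So the $\psi$-values of vertices are $O(\gamma r)$-dense in $[-3r,3r]$. Consequently, the two vertices chosen in Line 3 have $\psi$-values $\pm\rho/2+O(\gamma r)$. By symmetry, we discuss only the sweep with $\psi(w)<0$. Let $Y$ be the set of nodes of $B(p,Lr/2)$ with $0\le\psi\le3r$.

**Lemma 11.** *The following statements hold.*

- *(a) For $y,y'\in Y$, we have $d_H(y,y')=|\psi(y)-\psi(y')|+O(\gamma r)$. If $d(y,y')\le\rho/10$, then $d_H(y,y')=d(y,y')$.*
- *(b) Every vertex that is unexplored after Line 1 and has $\phi\le2r$ lies in $Y$ and has $\psi>\rho/2$.*
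- *(c) The call never executes Line 13, and its own charge is at most twice its span plus $O(r/K)$.*

*Proof.* (a) A shortest path of length at most $\rho/10$ between nodes of $Y$ uses only edges of cost at most $\rho/10$, and it stays away from $B(w,\rho/8)$. So it lies in $H$. For arbitrary $y,y'\in Y$, go from $y$ to the polygon, follow the polygon, and go to $y'$. Each hop is short, so the walk lies in $H$, and its length is at most $|\psi(y)-\psi(y')|+6\gamma r$. The lower bound follows from $d_H\ge d$.

(b) All vertices with $|\psi+\rho/2|\le\rho/9$ are deleted in $H$, and an edge of $H$ changes $\psi$ by less than $2\rho/9$. So a path in $H$ from $p$ of length at most $2r$ stays in the region $\psi>-\rho/2$. Unexplored vertices lie outside $B(p,\rho)$, and the claim follows.

(c) We first show that the loop is never left in Line 9. Suppose that $B(x_i,r/K^2)$ is cleared, where $i\ge1$, and let $z\in U$ attain $d_H(p,U)\le r+\rho$. Then $d_H(x_i,z)>r/K^2$, and (a) and (b) give
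$$|\phi(z)-\phi(x_i)|\ge d_H(x_i,z)-O(\gamma r)\ge(1-\delta)\,d_H(x_i,z).$$
By (1), $\phi(z)\ge t_{i-1}\ge\phi(x_i)-2\delta r$, and $2\delta r<(1-\delta)r/K^2$. So the difference $\phi(z)-\phi(x_i)$ is positive, and $x_i$ is safe.

A completed sweep therefore explores all vertices with $\phi\le r+\rho$. By (a), these include all vertices of $B(p,r)$ with $\psi\ge0$. After both sweeps, $B(p,r)$ is cleared. Finally, $t_{m-1}=\psi(z)+O(\gamma r)$ for some initially unexplored $z\in B(p,r+\rho)$. Now (2) bounds the own charge. ∎

By Lemma 11(a), property (P) takes the following form.

> **(P′)** For $t\le\rho/20$, children of the sweep that have radius at most $t$ and centers in a common ball of radius $t$ have total radius at most $5t$.

We identify the children of the sweep with their indices. A child $j$ *dominates* a child $i$ if $r_j>r_i$ and $d(x_i,x_j)\le10r_j$. Among the undominated children, choose a maximal set in which any two children of equal radius $r_i$ have centers more than $10r_i$ apart. Call its members *leaders*. The centers of any two leaders $i,j$ are more than $10\max\{r_i,r_j\}$ apart.

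A leader $i$ is *inner* if
$$r_i>\ell_{i-1}/K\qquad\text{and}\qquad 4\rho\le\phi(x_i)\le t_{m-1}-\rho .$$
In particular, $i<m$ for an inner leader. An inner leader is *blocked* if, in the partition of $(p,r)$, some piece of extent more than $K^{-5}r_i$ meets $B(x_i,3r_i)$. Let $\mathrm{bl}(p,r)$ be the total radius of the blocked leaders of both sweeps.

**Lemma 12.** *The children of an ordinary call $(p,r)$ have total radius at most $O(r/K)+150\,\mathrm{bl}(p,r)$.*

*Proof.* The child from Line 1 has radius $r/K$, so it suffices to consider one sweep. Radii grow by a factor of at least $K$ along a sequence of dominations. Hence every child $i$ has its center within $30r_j$ of the center of a leader $j$ with $r_j\ge r_i$. By (P′), the children have at most $150$ times the total radius of the leaders.

By (2) and (P), the leaders that are not inner have total radius $O(r/K)$. It remains to prove the same bound for the inner leaders that are not blocked.

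*A witness for each such leader $i$.* Consider the moment just before the last execution of Line 10 at $x_i$. Then $B(x_i,r_i/K)$ is cleared and $x_i$ is not safe. Let $z_i\in U$ attain $d_H(p,U)$. After this execution, $x_i$ is safe. As $d_H(x_i,U)$ cannot decrease, $d_H(p,U)$ must have increased, so $z_i$ was explored by the child. Thus $h_i=d(x_i,z_i)$ satisfies $r_i/K<h_i\le2r_i$.

Since $x_i$ was not safe, $\phi(z_i)-\phi(x_i)<(1-\delta)h_i$. Since $i$ is inner, (1) gives $\phi(z_i)-\phi(x_i)\ge-\delta\ell_{i-1}\ge-h_i/K$. Therefore
$$|\phi(z_i)-\phi(x_i)|\le(1-\delta)h_i. \tag{3}$$
Put $\zeta_i=r_i/(10K^4)$, so that $\delta h_i\ge10\zeta_i$. We distinguish two types of leaders.

*Type 1: some $y\in\{x_i,z_i\}$ is more than $\zeta_i$ away from all $y_j$.* As $i$ is not blocked, Lemma 7 applies to $B(y,\zeta_i/2)$ with $\iota=K^{-5}r_i$. It gives pieces of total weight at least $\zeta_i/4$ that lie in $B(x_i,3r_i)$ and contain no $y_j$. These balls are disjoint for different leaders. By Lemma 9(c), the values $\zeta_i$ of this type sum to at most $4\gamma r$.

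*Type 2: there are polygon points $x_i'$ and $z_i'$ within $\zeta_i$ of $x_i$ and $z_i$, respectively.* By (3) and Lemma 11(a),
$$d_H(x_i',z_i')-|\phi(x_i')-\phi(z_i')|\ge\delta h_i-4\zeta_i\ge6\zeta_i. \tag{4}$$
Let $y^-$ be the polygon point with $\psi=0$, and let $y^+$ be the first one with $\psi\ge2r$. Let $X$ consist of $y^-$, $y^+$ and all points $x_i',z_i'$ of this type. The polygon from $y^-$ to $y^+$ passes through all of $X$. So a minimum spanning tree $M$ of $(X,d_H)$ has length at most $\psi(y^+)$.

By the separation of the leaders, $z_i'$ is the unique nearest neighbor of $x_i'$ in $X$. Hence $M$ contains every edge $x_i'z_i'$. Each edge of $M$ is at least as long as the absolute difference of $\phi$ along it. These differences sum to at least $\phi(y^+)-\phi(y^-)\ge\psi(y^+)-O(\gamma r)$. Now (4) shows that the values $\zeta_i$ of this type sum to $O(\gamma r)$.

Both types together have total radius $O(K^4\gamma r)=O(r/K^2)$. ∎

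**Lemma 13.** *The sum of $\mathrm{bl}(p,r)$ over all ordinary calls is $O(K^{17}\log K)\,\mathrm{OPT}$.*

*Proof.* Single links are too short to block a leader. So a piece that blocks a leader $i$ of $(p,r)$ was created by a rich call $(p',r')$ with $r'\le K^{-11}r$, and it lies in $B(p',7Lr')$. With $t=K^8r'$, we get
$$r_i\le t,\qquad x_i\in B(p',t),\qquad t\le r/K^3 .$$
By (P′), the leaders of one call that are blocked by pieces of $(p',r')$ have total radius at most $10t$. We show that only one ordinary call has such leaders. The claim then follows from Lemma 8.

Suppose that two calls $Q=(p,r)$ and $\bar Q=(\bar p,\bar r)$ have such leaders, with centers $x_i$ and $\bar x$. Then $d(x_i,\bar x)\le2t$. We use $\phi$, $\psi$ and $\rho$ for the sweep of $Q$ containing $x_i$. Up to symmetry, there are two cases.

*$Q$ ends before $\bar Q$ begins.* Since $i$ is inner, Lemma 11(a) gives $\phi(\bar x)\le\phi(x_i)+2t<t_{m-1}$. So $\bar x$ is explored when $Q$ ends. But $\bar x$ is first visited during $\bar Q$, a contradiction.

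*$\bar Q$ is a child $(q,r'')$ of $Q$ or descends from one.* Then $r''\ge\bar r>2t>r_i$. As $\bar x\in B(q,2r'')$, we have $d(q,x_i)\le3r''\le3\rho$. If this child belongs to the sweep of $x_i$, it dominates $i$, which is impossible. Otherwise, by Lemma 11, it comes from Line 1 or from the other sweep, so $\psi(q)\le0$. This contradicts $\psi(x_i)\ge4\rho-O(\gamma r)$. ∎

### 3.4 Summing over a recursion tree

**Proof of Lemma 4.** Give every paid call a credit equal to its radius, and every ordinary call the credit $\mathrm{bl}(p,r)$. By Lemmas 10 and 13, all credits sum to $O(K^{17}\log K)\,\mathrm{OPT}$.

Fix a root $Q_i=(p,r)$. Let $\Xi$ be the total credit in its recursion tree, and let $\Sigma$ be the total radius of the other calls in this tree. Summing Lemmas 10 and 12 over all parents, and including the improper ones, gives
$$\Sigma\le O(1/K)\,(r+\Sigma)+O(\Xi),\qquad\text{so}\qquad\Sigma=O(r/K+\Xi).$$
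By Lemma 10, the own charges of the paid calls sum to $O(K\Xi)$. By Lemma 11(c), the own charge of any other call is at most five times its radius. Hence the charge of $Q_i$ is at most
$$2\,\mathrm{span}+O(r/K)+O(K\Xi), \tag{5}$$
where the span is taken to be $0$ if $Q_i$ is not ordinary. Let $\Gamma_i$ be the last term. Then $\sum_i\Gamma_i=O(K^{18}\log K)\,\mathrm{OPT}\le K^{19}\,\mathrm{OPT}$.

*Proof of statement 1.* This follows from (5), since the span is at most $2r+O(r/K)$.

*Proof of statement 2.* Here $r\le2D$, so it suffices to show that an ordinary root has span at most $D+O(D/K)$. If $g\le D/2$, this follows from $r=g+D/K$.

Let $g>D/2$. Then $v\in B(p,2r)$, so $\psi(v)$ is defined. By symmetry, assume
$$-D-7\gamma r\le\psi(v)\le-g+7\gamma r .$$
Every unexplored $z\in B(p,r+\rho)$ satisfies $|\psi(z)|\le g+O(D/K)$ and $|\psi(z)-\psi(v)|\ge g-7\gamma r$. If $\psi(z)<\psi(v)$, then $\psi(z)\le-2g+14\gamma r$, which contradicts the first bound because $g>D/2$. Therefore
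$$g-D-14\gamma r\le\psi(z)\le g+O(D/K).$$
The span is thus at most $D+O(D/K)$. ∎

## 4 Lower bounds for untrusted predictions

We now prove Theorem 3. Write $\sigma=1+2\lambda$. The vertices of our instances are pairs $(\xi,h)$ of a *position* $\xi\in[0,1]$ and a *height* $h\ge0$, with $s=(0,0)$. The graph is complete, and the edge between $(\xi,h)$ and $(\xi',h')$ costs $h+h'+|\xi-\xi'|$. This is a metric, and $\mathrm{OPT}$ is at most $2$ plus twice the sum of all heights.

Suppose that a round from $v$ to $u$ visits a set $Z$ of further vertices, one of which lies $o\ge0$ beyond the position of $u$, as seen from $v$. Its cost is at least $D+2o+2\sum_{z\in Z}h(z)$. Therefore
$$o+\sum_{z\in Z}h(z)\le\lambda D. \tag{6}$$

The vertices other than $s$ form *levels* $V_1,\dots,V_k$, each containing the positions $0$ and $1$. The predicted tour lists $V_k$ by increasing position, then $V_{k-1}$ by decreasing position, and so on alternately. *Pass $m$* consists of the rounds with a target in $V_m$.

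In both constructions, we show by induction over the passes that pass $m$ visits no vertex of $V_1\cup\dots\cup V_{m-1}$. Then each pass explores an entire level and costs at least $1$. We also ensure $\mathrm{OPT}\le6$, so the robustness is at least $k/6$. The arguments apply to every walk of stretch $\sigma$, and hence to randomized schemes with full information. By symmetry, we describe each pass as moving from position $0$ to position $1$.

### 4.1 Stretch below 3

Here the predicted tour slows down geometrically whenever it approaches a vertex of a later pass.

**Proof of Theorem 3(1).** Put $\alpha=(1-\lambda)/4$, $\nu=\alpha^2/2$, $A=32/\nu$, $b=4A^2$ and $\tau_m=b^{-m}$. Let $X_1=\{0,1\}$. For $m\ge2$, define the $1$-Lipschitz function
$$f_m(\xi)=\tau_{m-1}+\operatorname{dist}(\xi,X_{m-1}).$$
Obtain $X_m$ from $X_{m-1}$ by repeatedly bisecting any gap $I$ between consecutive points with $|I|>\nu\min_I f_m$. Let $V_m=X_m\times\{\tau_m\}$. A vertex at position $\xi$ is at distance at least $f_m(\xi)$ from every other vertex of $V_1\cup\dots\cup V_{m-1}$.

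*Size of the instance.* All gaps of $X_m$ have length at least $\tau_m$. A bisected interval $I$ lies within $|I|/\nu$ of $X_{m-1}$. So a gap of $X_{m-1}$ contains at most $8/\nu$ gaps of $X_m$ of any one length. The sum of the square roots of the gap lengths therefore grows by a factor of at most $A$ per level. It follows that
$$|X_m|\le2A^m\tau_m^{-1/2}=2(b/2)^m .$$
Thus the heights sum to at most $2$, and there are at most $b^{k+1}$ vertices.

*Analysis of pass $m\ge2$.* Write $f=f_m$ and $\alpha'=(1-2\alpha)\alpha$, and identify vertices of $V_m$ with their positions. We maintain the following invariant: after a round with target $v$, all explored vertices of $V_m$ lie at positions at most $v+\alpha'f(v)$.

The pass starts at most $\tau_m$ from position $0$. This is clear for $m=k$. For $m<k$, let $\Delta$ be this distance. The invariant of the previous pass gives $\Delta\le\alpha'(\Delta+\tau_m)$, so $\Delta\le\tau_m$. The first round thus has $D\le3\tau_m$ and costs at most $9\tau_m$. It reaches no level below $m$, and it establishes the invariant because $10\tau_m\le\alpha'\tau_{m-1}$.

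Consider a later round from $v$ to $u$. The predecessor of $u$ in $V_m$ is explored, so it lies at most $\alpha'f(v)$ beyond $v$. The gap from it to $u$ is then at most $2\nu f(v)$. Hence
$$D\le\alpha'f(v)+2\nu f(v)+2\tau_m\le\alpha f(v).$$
The round costs at most $3D<f(v)$, so it reaches no level below $m$.

Since $f(v)\le f(u)+D$, we have $D\le\alpha f(u)/(1-\alpha)$. By (6), the newly explored vertices lie at most $\lambda D\le\alpha'f(u)$ beyond $u$. Here we used $\lambda=1-4\alpha\le(1-2\alpha)(1-\alpha)$. The previously explored vertices also satisfy the invariant, because $\xi+\alpha'f(\xi)$ is increasing in $\xi$.

Finally, $\log b=O(\log\frac4{3-\sigma})$. Taking $k$ maximal with $b^{k+1}\le n$ proves the bound. ∎

### 4.2 Stretch at least 3

Now the heights of the targets themselves slow the searcher down.

**Proof of Theorem 3(2).** Let $0<\mu\le1/10$ satisfy $\lambda\le1+\mu/10$. Put $k=\lfloor1/\mu\rfloor$, $N=\lceil30/\mu\rceil$ and $b=\lceil10N/\mu\rceil$. Level $V_m$ has a vertex of height $\mu b^{-m}$ at every multiple of $b^{-m}$ in $[0,1]$. The heights sum to at most $2\mu k\le2$, and there are at most $b^{k+1}$ vertices.

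In pass $m$, we measure lengths in units of $b^{-m}$. Every round after the first advances by an integer $q\ge1$ and has $D=q+2\mu$. We claim that always $q\le N$.

The claim implies that each such round costs at most $4(N+1)<\mu b$, which is too little to reach a level below $m$. By (6), it also implies that the pass ends at most $2N$ from position $1$. In the units of the next pass, the first round of that pass then has $D\le2\mu$. This round costs at most $8\mu$, so it explores no vertex except its target. The same holds for the first round of pass $k$.

To prove the claim, consider the first round with $q>N$, and let $v$ be its start. The $q-1\ge N$ vertices of $V_m$ that follow $v$ were explored in earlier rounds of the pass. Number the contributing rounds chronologically. Let round $j$ contribute $e_j\ge1$ of these vertices, advance by $q_j\le N$, and have its target $x_j\ge0$ units before $v$. By (6),
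$$x_j+(1+\mu)e_j\le\lambda(q_j+2\mu). \tag{7}$$
Moreover, $\sum_{j\ge2}q_j\le x_1$.

By (6), rounds with $q_j<10$ can contribute only among the first nine vertices after $v$. For $q_j\ge10$, inequality (7) gives $e_j\le(1-\mu/2)q_j$. Using (7) once more for $j=1$, we obtain
$$
\begin{aligned}
N&\le9+e_1+(1-\mu/2)\,x_1\le9+(1-\mu/2)\big(x_1+(1+\mu)e_1\big)\\
&\le9+(1-0.4\mu)(N+2\mu)\le N+10-0.4\mu N<N,
\end{aligned}
$$
a contradiction.

The logarithm of the number of vertices is $O(\mu^{-1}\log\mu^{-1})$. Choose $\mu=\max\{5(\sigma-3),\,C'\log\log n/\log n\}$ for a sufficiently large constant $C'$. If this exceeds $1/10$, the stated bound is trivial. Otherwise the instance has at most $n$ vertices, and the robustness is at least $k/6=\Omega(1/\mu)$. ∎

## 5 Conclusion

We determined when an exploration method can be robustified while every one of its steps is served promptly. For any fixed stretch between $1$ and $3$, the logarithmic guarantee of Nearest Neighbor is asymptotically optimal, although constant-competitive algorithms exist. For any stretch above $3$, constant robustness is possible on all graphs.

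Some gaps remain. At stretch exactly $3$, our bounds differ by a factor of $\log\log n$. Above $3$, the robustness is polynomial in $1/(\sigma-3)$, but we do not know the exponent. Finally, our scheme explores beyond a target before it accepts the next one. It is open which stretch allows constant robustness if every round must end at the first visit to its target.
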